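# Online Variance Reduction with Repulsive Minibatches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borsos, Curi, Levy and Krause (2019) proposed mixtures of determinantal point processes as a way of learning to sample diverse minibatches. We ask whether the benefit of diversity can be learned online, and what it costs to observe only the sampled batch. With one importance weight per batch, the benefit is provably reversed. With one weight per point, we determine the minimax regret up to absolute constants. For $k$ repulsive samplers with uniform marginals, batch size $b$ and squared gradient norms at most $L$, it is

$$\frac Lb\,\min\left\{T,\ \sqrt{T\Big(\log\min\{k,b\}+\frac{\log k}{b}\Big)}\right\}.$$

Observing the whole dataset in every round removes only the term $(\log k)/b$. Partial feedback is therefore free, up to constants, for as many as $b^b$ samplers.

## 1 Introduction

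Stochastic solvers for Empirical Risk Minimization replace an average of $n$ gradients by an estimate computed on a minibatch. A uniform batch of size $b$ has variance of order $1/b$. Repulsive samplers, such as stratified sampling and determinantal point processes (DPPs), can do much better because they avoid drawing similar points together. The right notion of similarity, however, depends on gradients that are unknown in advance and change during the optimization.

Borsos et al. (2019) suggest fixing $k$ samplers and learning a mixture of them. Their algorithm VRM has regret $\tilde{\mathcal O}(k^{3/8}c^{1/5}LT^{4/5})$, where $c$ bounds the density of each sampler relative to the uniform one. To handle DPPs, they treat every batch as a single point. The constant $c$ may then be exponential in $b$, while the variance at stake is only of order $L/b$.

**Why pairs?** When each sampled point carries its own weight, the variance depends on a sampler only through the inclusion probabilities of points and pairs. Two repulsive samplers may almost never produce the same batch. Yet each can suppress only about a $1/b$ fraction of all pairs, and neither can promote any pair. A batch from one sampler thus contains many pairs that are informative about the others.

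We use this observation to settle how quickly the best of $k$ repulsive samplers can be learned. Specifically, we:

- show that batch-level weights turn the variance reduction of a diverse sampler into a variance increase,
- determine the minimax regret with point-level weights, under both full and partial information, for all $k$, $b$ and $T$,
- give a simple update with regret $27(L/b)\sqrt{T\log k}$ whose cost per round is independent of $n$,
- show that without repulsion the regret can be of order $\sqrt{kT}$.

**Related Work:** Online learning of distributions over single points was studied by Namkoong et al. (2017), Salehi et al. (2017) and Borsos et al. (2018). Fixed repulsive minibatch samplers were designed by Zhao & Zhang (2014), Zhang et al. (2017), Bardenet et al. (2021) and Tran et al. (2026).

Apart from VRM, the closest work is that of Neufeld et al. (2014), who treat unbiased estimators as bandit arms. For uniform marginals this reduction gives regret $\mathcal O(L\sqrt{kT})$. McMahan & Streeter (2009) and Eldowa et al. (2024) exploit overlap between the arms' distributions. The latter obtain $\mathcal O(L\sqrt{\mathcal CT\log k})$ for large $T$, but their capacity $\mathcal C$ is close to $k-1$ when the batch distributions are nearly disjoint. None of these bounds decreases with $b$. A simpler instance of an action revealing information about all other actions is the loopless clique of Alon et al. (2015).

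We borrow several tools: importance-weighted expert losses and confidence bonuses (Auer et al., 2002), implicit exploration (Kocák et al., 2014), entropies of marginals as regularizers (Koolen et al., 2010; Zimmert et al., 2019), and Prod-type updates (Cesa-Bianchi et al., 2007). Lemma 5 combines the counting of disjoint families due to Erdős & Tetali (1990) with a second-order bound for the hard-core lattice gas (see Scott & Sokal, 2005).

## 2 Problem Setup

Let $g(1),\dots,g(n)\in\mathbb R^d$ be losses or gradients, with mean $\mu$. A *sampler* is a distribution over subsets $S\subseteq[n]$. We write $\pi(A)=\Pr(A\subseteq S)$ and $\pi(i)=\pi(\{i\})$. The variance of a random vector means the trace of its covariance.

A sampler $Q$ with full support on the $s$-subsets has two natural unbiased estimates of $\mu$:

$$\tilde g=\frac{U(S)}{Q(S)}\,\bar g_S,\qquad \hat g=\frac1n\sum_{i\in S}\frac{g(i)}{\pi(i)}.$$

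Here $U$ is uniform on the $s$-subsets and $\bar g_S$ is the batch mean. The first estimate results from treating batches as points. The second is the Horvitz–Thompson estimate. Denote their variances by $V_{\rm set}$ and $V_{\rm pt}$, and let $V_U$ be the variance of $\bar g_S$ under $U$.

**Proposition 1.** *If $\pi(i)=s/n$ for all $i$, then $V_{\rm set}V_{\rm pt}\ge V_U^2$. For arbitrary marginals and $\mu=0$,*

$$V_{\rm set}V_{\rm pt}\ge\Big(\frac{n-s}{n-1}\,V_{\rm iid}\Big)^2,$$

*where $V_{\rm iid}=n^{-2}\sum_i\|g(i)\|^2/\pi(i)$ is the variance of importance sampling with $s$ independent draws from $\pi/s$.*

*Proof.* We use the Hammersley–Chapman–Robbins argument. A change of measure gives

$$\mathbb E_Q[(\tilde g-\mu)^\top(\hat g-\mu)]=\mathbb E_U[\bar g_S^\top\hat g]-\|\mu\|^2.$$

In the first case $\hat g=\bar g_S$, so this equals $V_U$. In the second it equals $\frac{n-s}{n-1}V_{\rm iid}$, by the covariance formula for sampling without replacement. Now apply Cauchy–Schwarz. ∎

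Thus, with uniform marginals, a sampler that divides the variance by $R$ under point weights multiplies it by at least $R$ under batch weights. If all components of a mixture have uniform marginals and $V_{\rm pt}\le V_U$, the same holds for the mixture. Under batch weights, no such mixture beats uniform sampling. This does not contradict the experiment of Borsos et al. (2019), which has non-uniform marginals and truncated weights. It does lead us to use $\hat g$.

> **Protocol.** Input: samplers $P_1,\dots,P_k$ with inclusion probabilities $\pi_1,\dots,\pi_k$.
>
> For $t=1,\dots,T$:
> 1. The player selects $w_t$ in the simplex $\Delta_k$.
> 2. The adversary, who knows the past, selects $g_t(1),\dots,g_t(n)$.
> 3. The player draws $J\sim w_t$ and $S\sim P_J$, and observes $g_t(i)$ for $i\in S$.
> 4. The solver receives $\hat g_t=\frac1n\sum_{i\in S}g_t(i)/\pi_J(i)$.

Let $\mathbb E_t$ denote expectation over the draw of $(J,S)$ in round $t$. The player's cost is $f_t(w_t)=\mathbb E_t\|\hat g_t\|^2$. It is linear in $w_t$, so the best mixture is a single sampler. We identify $j\in[k]$ with a vertex of $\Delta_k$ and define the regret and pseudo-regret as

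$$\mathrm{Regret}_T=\max_j\sum_{t=1}^T\big(f_t(w_t)-f_t(j)\big),\qquad \bar R_T=\max_j\,\mathbb E\sum_{t=1}^T\big(f_t(w_t)-f_t(j)\big).$$

For a sequence $(g_t)$ fixed in advance, $\bar R_T=\mathbb E[\mathrm{Regret}_T]$. By minimax regret we mean the minimax value of $\bar R_T$ for the worst admissible family of samplers.

**Assumption 1.** We have $k\ge2$ and $\|g_t(i)\|^2\le L$. There is a number $b\ge2$ such that every sampler $P_j$

1. has a fixed batch size,
2. is *repulsive*: $\pi_j(A\cup B)\le\pi_j(A)\pi_j(B)$ for disjoint $A,B$,
3. satisfies $\pi_j(i)\ge b/n$ for all $i$.

Condition 2 holds for all negatively associated samplers. These include stratified sampling, uniform sampling without replacement, and fixed-size DPPs (Borcea et al., 2009; Anari et al., 2016). With uniform marginals, $b$ is the batch size. Our upper bounds allow the marginals to be non-uniform and to differ between samplers. In all algorithms and proofs we rescale so that $L=1$.

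For $i\ne l$, define

$$\rho_j(i,l)=\frac{\pi_j(\{i,l\})}{\pi_j(i)\pi_j(l)},\qquad u_j=1-\rho_j,\qquad v_j(i)=\frac{b}{n\pi_j(i)}.$$

All three take values in $[0,1]$. We write $\rho_w,u_w,v_w$ for their averages under $w$. For functions of pairs and of points, let

$$\langle F\rangle_i=\frac1n\sum_{l\neq i}F(i,l),\qquad \langle F\rangle=\frac1n\sum_i\langle F\rangle_i,\qquad \operatorname{av}(\phi)=\frac1n\sum_i\phi(i).$$

With $\Gamma_t(i,l)=g_t(i)^\top g_t(l)$ and $\sigma_t(i)=\|g_t(i)\|^2$, expanding the square gives

$$f_t(w)=\langle\rho_w\Gamma_t\rangle+\tfrac1b\operatorname{av}(v_w\sigma_t).\tag{1}$$

A sampler of size $s$ satisfies $\sum_{l\ne i}\pi_j(\{i,l\})=(s-1)\pi_j(i)$. Hence $\sum_{l\ne i}\pi_j(l)u_j(i,l)=1-\pi_j(i)$, and so

$$\langle u_w\rangle_i\le1/b\qquad\text{for all }i\text{ and }w.\tag{2}$$

In particular, every variance is at most $\frac1b\operatorname{av}(v_w\sigma_t)-\langle u_w\Gamma_t\rangle\le2/b$. Every player therefore has

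$$\mathrm{Regret}_T\le2LT/b.\tag{3}$$

Throughout, logarithms are natural and

$$\Lambda=\log\min\{k,b\},\qquad\Lambda_+=\Lambda+\frac{\log k}{b}.$$

## 3 Full Information Setting

Suppose first that the player sees all of $g_t$. Exponential weights would pay for the entropy $\log k$ of the mixture. By (2), the average entropy of a pair correlation is only of order $(\log b)/b$, however large $k$ is. We therefore regularize the pairs.

Let $\mathrm{kl}$ be the binary relative entropy. For $\varepsilon>0$, set

$$D(w',w)=\langle\mathrm{kl}(\rho_{w'},\rho_w)\rangle+\tfrac1b\operatorname{av}\big((v_{w'}-v_w)^2\big),\qquad D_\varepsilon=D+\varepsilon\,\mathrm{KL}.$$

With $H$ the binary entropy, $D_\varepsilon$ is the Bregman divergence of

$$\Psi_\varepsilon(w)=-\langle H(u_w)\rangle+\tfrac1b\operatorname{av}(v_w^2)+\varepsilon\sum_jw(j)\log w(j).$$

This function is convex and continuous on $\Delta_k$. It is differentiable on the relative interior, because a pair with $\rho_w\in\{0,1\}$ at an interior $w$ contributes a constant. Its last term keeps every minimizer below in the relative interior.

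> **Algorithm 1 (Pair mirror descent).** Input: $\lambda,\varepsilon>0$.
>
> Let $w_1$ be uniform if $k\le b$, and the minimizer of $\Psi_\varepsilon$ otherwise.
>
> In round $t$, play $w_t$, form a linear cost estimate $\hat f_t$, and set
> $$w_{t+1}=\arg\min_{w\in\Delta_k}\ \lambda\hat f_t(w)+D_\varepsilon(w,w_t).$$

First-order optimality gives the usual identity

$$\lambda\big(\hat f_t(w_{t+1})-\hat f_t(j)\big)+D_\varepsilon(w_{t+1},w_t)=D_\varepsilon(j,w_t)-D_\varepsilon(j,w_{t+1}).\tag{4}$$

The next two lemmas bound the radius and the stability. They are proved in Appendix A.

**Lemma 2.** *For all $j$, $D_\varepsilon(j,w_1)\le5\Lambda/b+\varepsilon\log k$.*

**Lemma 3.** *Let $\psi(w)=\langle\rho_wy\rangle+\frac1b\operatorname{av}(v_w\sigma)+\mathrm{const}$, where $\lambda|y|\le1$ and $0\le\sigma\le1$. For interior $w$ and all $w'\in\Delta_k$,*

$$\psi(w)-\psi(w')-\frac{D(w',w)}\lambda\le\lambda\langle\rho_wu_wy^2\rangle+\frac\lambda{4b}.$$

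**Theorem 4.** *With $\hat f_t=f_t$, $\varepsilon=1/(b\log k)$ and $\lambda=\sqrt{\Lambda/T}$, Algorithm 1 has*

$$\mathrm{Regret}_T\le\frac{8L}b\sqrt{T\Lambda}.$$

*Proof.* If $\lambda>1$, use (3). Otherwise apply Lemma 3 with $y=\Gamma_t$. By (2), its right side is at most $5\lambda/(4b)$. Adding (4) divided by $\lambda$, summing over $t$ and using Lemma 2 gives

$$\mathrm{Regret}_T\le\frac{5\Lambda+1}{\lambda b}+\frac{5\lambda T}{4b}.$$

The claim follows because $\Lambda\ge\log2$. ∎

## 4 The Partial Information Setting

A cost estimate built from one batch has two sources of noise. The choice of $J$ perturbs the costs by an affine function of the pair correlations, which $D$ controls. The choice of $S$ adds noise with no such structure, but this noise averages over many pairs. We control it with the $\mathrm{KL}$ term, whose weight can be as small as $\varepsilon=1/b^2$.

This requires exponential moments of sums over the pairs in $S$. Such sums have heavy upper tails, since a cluster of $m$ points contributes about $m^2$ pairs. A quadratic correction removes the problem.

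**Lemma 5.** *Let $S$ be drawn from a repulsive sampler, and give each nonempty set $e\subseteq[n]$ a fixed weight $x(e)\ge0$. Define*

$$G=\sum_{e\subseteq S}x(e),\qquad\deg(i)=\sum_{e:\ i\in e\subseteq S}x(e),\qquad W=\sum_{i\in S}\deg(i)^2.$$

*Then for every $\eta>0$,*

$$\mathbb E\exp\Big(\eta(G-\mathbb EG)-\frac{\eta^2}2W\Big)\le1.$$

*Proof.* Let $M(z)=\sum_{\mathcal I}\prod_{e\in\mathcal I}zx(e)$, where $\mathcal I$ ranges over all collections of pairwise disjoint nonempty subsets of $S$, including the empty collection. Repulsion gives

$$\mathbb EM(\eta)\le\prod_e\big(1+\eta x(e)\pi(e)\big)\le e^{\eta\mathbb EG}.$$

It remains to show that $\log M(\eta)\ge\eta G-\eta^2W/2$ for each fixed $S$. For $z>0$, draw $\mathcal I$ with probability proportional to its term in $M(z)$. Deleting $e$ from $\mathcal I$ shows that, for $e\subseteq S$,

$$\Pr(e\in\mathcal I)=zx(e)\Pr(\text{no member of }\mathcal I\text{ meets }e).$$

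In particular, $\Pr(e\in\mathcal I)\le zx(e)$. A union bound in the same identity then gives

$$\Pr(e\in\mathcal I)\ge zx(e)\Big(1-z\sum_{i\in e}\deg(i)\Big).$$

Therefore $(\log M)'(z)=z^{-1}\sum_{e\subseteq S}\Pr(e\in\mathcal I)\ge G-zW$. Integrate from $0$ to $\eta$, using $M(0)=1$. ∎

We now construct the estimate. Fix a round, drop the index $t$, and write $r=\rho_w$ and $u=1-r$ for the current weights $w$. Let

$$a_j=\frac{\rho_j-r}{r+2\lambda},\qquad A_j=\frac{\rho_ju+u_jr}{r+2\lambda}.$$

Since $\rho_j-r=\rho_ju-u_jr$, we have $|a_j|\le A_j$. The following weights on pairs and singletons are therefore nonnegative:

$$x_j(\{i,l\})=\frac{2(A_j-a_j\Gamma)(i,l)}{n^2\pi_J(i)\pi_J(l)},\qquad x_j(\{i\})=\frac{v_j(i)(1-\sigma(i))}{bn\pi_J(i)}.$$

Larger sets get weight zero. Let $G_j$ and $W_j$ be the corresponding quantities from Lemma 5. Both can be computed from the observed batch. With $\eta=\lambda b^2$, we set

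$$\hat f(j)=\langle\rho_JA_j\rangle+\tfrac1b\operatorname{av}(v_j)-G_j+\frac\eta2W_j-50\lambda\langle A_j\rangle.\tag{5}$$

The first three terms estimate $f(j)$, up to a small bias and a shift common to all $j$. The fourth is the correction from Lemma 5. The last is a bonus that offsets the biases.

**Theorem 6.** *With the estimates (5), $\varepsilon=1/b^2$ and $\lambda=\min\{\frac1{50},\frac15\sqrt{\Lambda_+/T}\}$, Algorithm 1 has, against every adaptive adversary,*

$$\bar R_T\le\frac{50L}b\sqrt{T\Big(\log\min\{k,b\}+\frac{\log k}b\Big)}.$$

*Proof sketch.* We compare $\hat f$ with a function $\psi$ that depends on $J$ but not on $S$. Lemma 3 bounds the stability of $\psi$ by $\mathcal O(\lambda/b)$. Lemma 5 shows that the $\mathrm{KL}$ term absorbs $\psi-\hat f$. The biases cost a further $\mathcal O(\lambda/b)$ per round, and the radius is $\mathcal O(\Lambda_+/b)$. The full proof is in Appendix B. ∎

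As an example, let $b$ be a power of two dividing $n$. Consider all stratifications into $b$ equal cells by recursive median splits, each along one of $m$ features. There are at most $m^{b-1}$ of them. Theorem 6 competes with the best one at regret $\mathcal O\big(\frac Lb\sqrt{T\log(bm)}\big)$. This is a statistical guarantee, since the algorithm maintains all $k$ weights.

## 5 Efficient Implementation

Algorithm 1 solves a convex program involving all pairs of points. For moderate $k$, a multiplicative update suffices. Keep the notation of Section 4, and for a symmetric pair function $F$ define

$$Z_i=\frac{\mathbb 1\{i\in S\}}{n\pi_J(i)},\qquad Y_i(F)=Z_i\sum_{l\ne i}Z_lF(i,l),\qquad Y(F)=\sum_iY_i(F).$$

Then $0\le Z_i\le1/b$, $\mathbb E_tZ_i=1/n$ and $\mathbb E_tY(F)=\langle rF\rangle$.

> **Algorithm 2 (Pair multiplicative weights).** Input: $\eta>0$. Let $w_1$ be uniform.
>
> In round $t$, play $w_t$. For each $j$, put $F_j=\rho_ju/r$, with $0/0=0$, and compute
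> $$B_j=\langle u_j\rangle+\frac1b\sum_iZ_iv_j(i)\sigma(i)+Y\big(F_j(1+\Gamma)\big),\qquad N_j=Y\big(u_j(1+\Gamma)\big).$$
> Update
> $$w_{t+1}(j)\propto w_t(j)\,\frac{1+\eta N_j}{1+\eta B_j}.$$

The numbers $\langle u_j\rangle$ are computed once. For batch size $b$ and uniform marginals, they equal $1/b-1/n$. Given access to the inclusion probabilities of points and pairs, an update takes $\mathcal O((k+d)|S|^2)$ operations and no additional gradients.

**Theorem 7.** *With $\eta=\frac b7\sqrt{\log k/T}$, Algorithm 2 has, against every adaptive adversary,*

$$\mathbb E[\mathrm{Regret}_T]\le\frac{27L}b\sqrt{T\log k}.$$

The proof is in Appendix B. Unlike Theorem 6, this bound allows the comparator to depend on the realized run. By the next section, it is optimal whenever $k$ is polynomial in $b$.

## 6 Lower Bounds

Both terms of $\Lambda_+$ are necessary, already for scalar losses and the simplest DPPs. Call a sampler *stratified* if it splits the data into $b$ cells of equal size and draws one uniform point from each, independently.

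**Theorem 8.** *Let $b,k\ge2$ and $T\ge1$ be integers. In each of the two settings there are $k$ stratified samplers such that, for every player, some fixed sequence with $g_t(i)\in\{\pm\sqrt L\}$ forces*

$$\bar R_T\ge\frac L{12b}\min\{T,\sqrt{T\Lambda}\}\qquad\text{under full information,}$$

$$\bar R_T\ge\frac L{20b}\min\{T,\sqrt{T\Lambda_+}\}\qquad\text{under partial information.}$$

*Proof sketch.* With $b$ cells, a sampler can stratify on $\log_2b$ binary features at once. This embeds about $\Lambda$ separate two-expert problems. For the remaining term, we plant a correlation $\delta$ inside the cells of one sampler. A batch reveals at most $b\delta^2$ nats about which one it is. The full proof is in Appendix C. ∎

Together with (3) and Theorems 4 and 6, this determines both minimax rates. For large $T$, they agree up to constants exactly when $\log k=\mathcal O(b\log b)$. The logarithmic dependence on $k$ is due to repulsion.

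**Proposition 9.** *Without condition 2 of Assumption 1, the minimax regret for $b=2$ is $\Omega(L\min\{T,\sqrt{kT}\})$.*

*Proof.* Take $n=2k$ and split the complete bipartite graph $K_{k,k}$ into $k$ perfect matchings. Let $P_j$ draw a uniform edge of matching $j$. Choose $j_*$ uniformly. In each round, give the endpoints of every edge of matching $j_*$ fair signs that agree with probability $\frac12-\delta$, independently across edges and rounds.

The only informative part of an observation is the agreement bit $\hat g_t^2$. It has mean $\frac12-\delta$ if $J=j_*$, and $\frac12$ otherwise. This is the Bernoulli instance on which Auer et al. (2002, Theorem 5.1) show that, for a suitable $\delta$, every player has regret $\Omega(\min\{T,\sqrt{kT}\})$. ∎

## 7 Conclusion

The benefit of diverse minibatches can be learned online, provided that points are weighted individually. Repulsion then serves two purposes: it reduces the variance, and it makes each batch informative about the samplers that were not used. We obtained matching upper and lower bounds that do not depend on the size of the dataset. We leave open whether the rate of Theorem 6 can be attained at the computational cost of Algorithm 2, and whether it extends from $\bar R_T$ to $\mathbb E[\mathrm{Regret}_T]$ for adaptive adversaries.

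## References

- Alon, N., Cesa-Bianchi, N., Dekel, O., and Koren, T. Online learning with feedback graphs: Beyond bandits. *COLT*, 2015.
- Anari, N., Oveis Gharan, S., and Rezaei, A. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. *COLT*, 2016.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Bardenet, R., Ghosh, S., and Lin, M. Determinantal point processes based on orthogonal polynomials for sampling minibatches in SGD. *NeurIPS*, 2021.
- Borcea, J., Brändén, P., and Liggett, T. M. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 2009.
- Borsos, Z., Krause, A., and Levy, K. Y. Online variance reduction for stochastic optimization. *COLT*, 2018.
- Borsos, Z., Curi, S., Levy, K. Y., and Krause, A. Online variance reduction with mixtures. *ICML*, 2019.
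- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- Eldowa, K., Cesa-Bianchi, N., Metelli, A. M., and Restelli, M. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.
- Erdős, P. and Tetali, P. Representations of integers as the sum of $k$ terms. *Random Structures & Algorithms*, 1990.
- Kocák, T., Neu, G., Valko, M., and Munos, R. Efficient learning by implicit exploration in bandit problems with side observations. *NIPS*, 2014.
- Koolen, W. M., Warmuth, M. K., and Kivinen, J. Hedging structured concepts. *COLT*, 2010.
- McMahan, H. B. and Streeter, M. Tighter bounds for multi-armed bandits with expert advice. *COLT*, 2009.
- Namkoong, H., Sinha, A., Yadlowsky, S., and Duchi, J. C. Adaptive sampling probabilities for non-smooth optimization. *ICML*, 2017.
- Neufeld, J., György, A., Schuurmans, D., and Szepesvári, C. Adaptive Monte Carlo via bandit allocation. *ICML*, 2014.
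- Salehi, F., Celis, L. E., and Thiran, P. Stochastic optimization with bandit sampling. arXiv:1708.02544, 2017.
- Scott, A. D. and Sokal, A. D. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.*, 2005.
- Tran, H.-S., Gupta, P., Bardenet, R., and Ghosh, S. State-of-art minibatches via novel DPP kernels: discretization, wavelets, and rough objectives. arXiv:2605.13127, 2026.
- Zhang, C., Kjellström, H., and Mandt, S. Determinantal point processes for mini-batch diversification. *UAI*, 2017.
- Zhao, P. and Zhang, T. Accelerating minibatch stochastic gradient descent using stratified sampling. arXiv:1405.3080, 2014.
- Zimmert, J., Luo, H., and Wei, C.-Y. Beating stochastic and adversarial semi-bandits optimally and simultaneously. *ICML*, 2019.

## A Full Information Setting Proofs

*Proof of Lemma 2.* Suppose $k\le b$, and write $\bar u=u_{w_1}$. For each pair,

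$$\mathrm{kl}(\rho_j,\rho_{w_1})=u_j\log\frac{u_j}{\bar u}+\rho_j\log\frac{\rho_j}{1-\bar u}\le u_j\log k+\min\{\log k,-\log(1-\bar u)\}.$$

The minimum is at most $2\bar u\log k$. This is clear for $\bar u\ge\frac12$, and otherwise follows from $-\log(1-\bar u)\le2\bar u\log2$. By (2), $D(j,w_1)\le(3\Lambda+1)/b$. Also $\mathrm{KL}(j,w_1)=\log k$.

Suppose $k>b$. Since $w_1$ is an interior minimizer, $D_\varepsilon(j,w_1)=\Psi_\varepsilon(j)-\Psi_\varepsilon(w_1)$. Clearly $\Psi_\varepsilon(j)\le1/b$. The inequality $\mathrm{kl}(x,\frac1{1+b})\ge0$ reads $H(x)\le x\log b+\log(1+1/b)$. With (2), it gives $\Psi_\varepsilon(w_1)\ge-(\Lambda+1)/b-\varepsilon\log k$.

Both $3\Lambda+1$ and $\Lambda+2$ are at most $5\Lambda$, because $\Lambda\ge\log2$. ∎

*Proof of Lemma 3.* Let $X$ be Bernoulli with mean $p$, and let $|\theta|\le1$. The variational formula for relative entropy and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give

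$$(p-p')\theta-\mathrm{kl}(p',p)\le\log\mathbb Ee^{-\theta(X-p)}\le\theta^2p(1-p).$$

Apply this to each pair with $\theta=\lambda y$, and divide by $\lambda$. For each point, use $x\sigma-x^2/\lambda\le\lambda/4$ with $x=v_w-v_{w'}$. Averaging gives the claim. ∎

## B Partial Information Setting Proofs

We use the notation of Sections 4 and 5. Both proofs rely on one moment bound.

**Lemma 10.** *Let $F\ge0$ be symmetric and fixed before $(J,S)$ is drawn. Suppose that $rF\le1$ and $\langle rF\rangle_i\le2/b$ for all $i$. Then*

$$\mathbb E_t\sum_iY_i(F)^2\le\frac{3\langle F\rangle}{b^2},\qquad\mathbb E_tY(F)^2\le\mathbb E_t\big[\langle\rho_JF\rangle^2\big]+\frac{12\langle F\rangle}{b^2}.$$

*Proof.* For distinct $i,l,l'$ we have $\mathbb E_t[Z_iZ_l]=r(i,l)/n^2$ and, by repulsion, $\mathbb E_t[Z_iZ_lZ_{l'}]\le r(i,l)/n^3$. Expanding the squares and using $Z_i\le1/b$,

$$\mathbb E_t\sum_iY_i(F)^2\le\frac{\langle rF^2\rangle}{b^2}+\frac1{bn}\sum_i\langle rF\rangle_i\langle F\rangle_i\le\frac{3\langle F\rangle}{b^2}.$$

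Next, expand $Y(F)^2$ as a double sum over pairs. Given $J$, repulsion bounds the expected contribution of disjoint pairs by $\mathbb E_t[Y(F)\mid J]^2=\langle\rho_JF\rangle^2$. Intersecting pairs contribute at most $4\sum_iY_i(F)^2$. ∎

*Proof of Theorem 6.* If $\Lambda_+>T/100$, the claim follows from (3). Assume therefore that $\lambda=\frac15\sqrt{\Lambda_+/T}\le\frac1{50}$. In a fixed round, define

$$\psi(j)=\langle\rho_Ja_j\Gamma\rangle+\tfrac1b\operatorname{av}(v_j\sigma)-50\lambda\langle A_j\rangle,$$

and extend $\psi$ linearly to $\Delta_k$.

**Noise of the batch.** We have

$$\mathbb E_t[G_j\mid J]=\langle\rho_J(A_j-a_j\Gamma)\rangle+\tfrac1b\operatorname{av}\big(v_j(1-\sigma)\big).$$

Hence $\psi(j)-\hat f(j)=G_j-\mathbb E_t[G_j\mid J]-\frac\eta2W_j$. The variational formula, Jensen's inequality and Lemma 5, applied conditionally on $J$, give

$$\mathbb E_t\Big[(\psi-\hat f)(w_{t+1})-\frac{\mathrm{KL}(w_{t+1},w_t)}\eta\Big]\le\frac1\eta\log\sum_jw_t(j)\,\mathbb E_te^{\eta(\psi(j)-\hat f(j))}\le0.\tag{6}$$

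**Noise of the index.** Since $\rho_ju+u_jr=\rho_j(u-r)+r$, the function $\psi$ has the form required by Lemma 3, with

$$y=\frac{\rho_J\Gamma-50\lambda(u-r)}{r+2\lambda},\qquad\lambda|y|\le\frac12+25\lambda\le1.$$

Using $\mathbb E_t\rho_J^2\le r$ and $(r+2\lambda)^2\ge\max\{r^2,8\lambda r\}$,

$$\mathbb E_t[ry^2]\le\frac{2r(r+2500\lambda^2)}{(r+2\lambda)^2}\le2+625\lambda\le14.5.$$

Lemma 3 and (2) now give

$$\mathbb E_t\Big[\psi(w_t)-\psi(w_{t+1})-\frac{D(w_{t+1},w_t)}\lambda\Big]\le\frac{15\lambda}b.\tag{7}$$

**Bias at the comparator.** We have $rA_j\le\rho_ju+u_jr\le\min\{1,u+u_j\}$. By (2), Lemma 10 therefore applies to $A_j$. The weights $x_j$ satisfy $\deg(i)\le Z_i/b+4Y_i(A_j)$, and $\mathbb E_t\sum_iZ_i^2\le1/b$. Thus

$$\frac\eta2\mathbb E_tW_j\le\frac{\lambda b^2}2\Big(\frac2{b^3}+\frac{96\langle A_j\rangle}{b^2}\Big)=\frac\lambda b+48\lambda\langle A_j\rangle.$$

Moreover $\mathbb E_t\rho_J=r$ and $ra_j=\rho_j-r-2\lambda a_j$. With (1), this gives $\mathbb E_t\psi(j)\le f(j)-\langle r\Gamma\rangle-48\lambda\langle A_j\rangle$. Adding the two bounds,

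$$\mathbb E_t\hat f(j)\le f(j)-\langle r\Gamma\rangle+\lambda/b.\tag{8}$$

**Bias at the player.** We have $\sum_jw_t(j)a_j=0$ and $\sum_jw_t(j)A_j=2ru/(r+2\lambda)\le2u$. Hence

$$\psi(w_t)\ge f(w_t)-\langle r\Gamma\rangle-100\lambda/b.\tag{9}$$

**Summation.** Note that $\varepsilon/\lambda=1/\eta$. Add (6), (7) and the expectation of (4) divided by $\lambda$. Then apply (8) and (9) to obtain

$$f_t(w_t)-f_t(j)\le\frac{116\lambda}b+\frac{D_\varepsilon(j,w_t)-\mathbb E_tD_\varepsilon(j,w_{t+1})}\lambda.$$

Lemma 2 gives $D_\varepsilon(j,w_1)\le5\Lambda_+/b$. Summing over $t$,

$$\bar R_T\le\frac{116\lambda T}b+\frac{5\Lambda_+}{\lambda b}\le\frac{50}b\sqrt{T\Lambda_+}.\qquad∎$$

*Proof of Theorem 7.* All weights stay positive, so $r(i,l)=0$ implies $\rho_j(i,l)=0$. Hence $rF_j=\rho_ju$. Using $\rho_ju-u_jr=\rho_j-r=u-u_j$, we find

$$\phi_t(j):=\mathbb E_t[B_j-N_j]=f_t(j)+\langle u\rangle-\langle r\Gamma\rangle.$$

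The shift does not depend on $j$, so the regret may be computed with $\phi_t$ in place of $f_t$.

**Second moments.** Lemma 10 applies to $u_j$ and to $F_j$. Since $b\ge2$, it gives $\mathbb E_tY(u_j)^2\le7/b^2$, and so $\mathbb E_tN_j^2\le28/b^2$.

For $F_j$, we have $\sum_jw_t(j)\langle F_j\rangle\le\langle u\rangle\le1/b$. By Cauchy–Schwarz and $\rho_j^2\le\rho_j$,

$$\sum_jw_t(j)\,\mathbb E_t\big[\langle\rho_JF_j\rangle^2\big]\le\langle u\rangle\Big\langle\frac u{r^2}\Big(\sum_jw_t(j)\rho_j^2\Big)^2\Big\rangle\le\frac1{b^2}.$$

Thus $\sum_jw_t(j)\mathbb E_tY(F_j)^2\le7/b^2$. Also $\mathbb E_t(\sum_iZ_i)^2\le1+1/b\le3/2$. Minkowski's inequality gives

$$\sum_jw_t(j)\,\mathbb E_tB_j^2\le\frac{(1+\sqrt{3/2}+2\sqrt7)^2}{b^2}\le\frac{57}{b^2}.$$

**Potential.** Let $q_t(j)=(1+\eta N_j)/(1+\eta B_j)$. For $x,y\ge0$ we have $\frac{1+x}{1+y}\le1+x-y+y^2$. Applying this to $q_t(j)$ and to its reciprocal,

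$$\mathbb E_t\log\sum_jw_t(j)q_t(j)\le-\eta\phi_t(w_t)+\frac{57\eta^2}{b^2},\qquad\mathbb E_t\frac1{q_t(j)}\le\exp\Big(\eta\phi_t(j)+\frac{28\eta^2}{b^2}\Big).$$

Put $X_j=\sum_t\big(-\log q_t(j)-\eta\phi_t(j)-28\eta^2/b^2\big)$. The second inequality gives $\mathbb Ee^{X_j}\le1$, and so $\mathbb E\max_jX_j\le\log k$. By telescoping,

$$\sum_t\log\sum_jw_t(j)q_t(j)=\log\Big(\frac1k\sum_j\prod_tq_t(j)\Big)\ge-\log k-\max_jX_j-\eta\min_j\sum_t\phi_t(j)-\frac{28\eta^2T}{b^2}.$$

Taking expectations and using the first inequality,

$$\mathbb E[\mathrm{Regret}_T]\le\frac{2\log k}\eta+\frac{85\eta T}{b^2}\le\frac{27}b\sqrt{T\log k}.\qquad∎$$

## C Lower Bound Proofs

*Proof of Theorem 8.* We use random sequences drawn independently of the player. By averaging, some fixed sequence forces at least the same expected regret.

**The term $\Lambda$.** Let $m=\min\{T,\lfloor\log_2\min\{k,b\}\rfloor\}$ and $q=\lfloor b/2^m\rfloor$, so that $q2^m\ge b/2$. The data consist of $q$ copies of the cube $\{\pm1\}^{[m]\times\{0,1\}}$, together with $b-q2^m$ extra cells of $2^m$ points each. On the extra cells, $g_t\equiv1$.

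For $\alpha\in\{0,1\}^m$, sampler $\alpha$ splits every cube according to the coordinates $(h,\alpha_h)$, $h\in[m]$, and keeps the extra cells. It has $b$ cells of size $2^m$. We repeat samplers until there are $k$ of them.

Run $m$ phases of $\tau=\lfloor T/m\rfloor\ge T/(2m)$ rounds each, and let $g_t\equiv1$ afterwards. In a round of phase $h$, draw a fair bit $\xi_t$ and let $g_t$ equal coordinate $(h,\xi_t)$ on the cubes. Sampler $\alpha$ then has variance $\theta\,\mathbb 1\{\alpha_h\ne\xi_t\}$, where $\theta=q2^m/b^2\ge1/(2b)$.

Every player incurs expected variance $\theta\tau/2$ per phase. The best $\alpha$ takes the majority bit in each phase. By Khintchine's inequality, a sum of $\tau$ fair signs has expected absolute value at least $\sqrt{\tau/2}$. The expected regret is therefore at least

$$\frac{m\theta}2\sqrt{\frac\tau2}\ge\frac{\sqrt{mT}}{8b}\ge\frac1{8b}\min\{T,\sqrt{T\Lambda/2}\}.$$

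This proves the full information claim. It also proves the partial information claim when $(\log k)/b\le2\Lambda$, since then $\Lambda\ge\Lambda_+/3$ and $8\sqrt6<20$.

**The term $(\log k)/b$.** Assume now that $(\log k)/b>2\Lambda$. Then $k>16$ and $(\log k)/b\ge2\Lambda_+/3$. Let the data be $[b]^k$, and let sampler $j$ stratify by coordinate $j$. Choose $j_*$ uniformly, and set

$$\delta=\min\Big\{1,\frac12\sqrt{\frac{\log k}{bT}}\Big\}.$$

In each round, draw fresh fair signs $\zeta_1,\dots,\zeta_b$. Given these, let the values $g_t(x)\in\{\pm1\}$ be independent with mean $\sqrt\delta\,\zeta_{x_{j_*}}$. For $x\ne x'$ we get $\mathbb E[g_t(x)g_t(x')]=\delta\,\mathbb 1\{x_{j_*}=x'_{j_*}\}$.

In a batch from sampler $j\ne j_*$, the $j_*$-coordinates of the $b$ points are independent and uniform. Consequently,

$$\mathbb E[f_t(j)-f_t(j_*)\mid j_*]=\frac{(b-1)\delta}{b^2}\ge\frac\delta{2b}.\tag{10}$$

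We compare the observations with a reference model in which all signs are independent and fair. A batch from sampler $j_*$ has the reference law. For any other batch, group the points by their $j_*$-coordinate. The signs are independent across groups. For a group of size $s$, the second moment of the likelihood ratio under the reference model is

$$\tfrac12\big((1+\delta)^s+(1-\delta)^s\big)\le\cosh(s\delta)\le e^{s^2\delta^2/2}.$$

By Jensen's inequality, the group has relative entropy at most $s^2\delta^2/2$. The expected sum of squared group sizes is $2b-1$. Each round therefore contributes at most $b\delta^2$. By the chain rule, the mutual information between $j_*$ and the whole history is at most $Tb\delta^2\le\frac14\log k$.

Fano's inequality now shows that, in every round,

$$\Pr(J=j_*)\le\frac{\frac14\log k+\log2}{\log k}\le\frac12.$$

Given $j_*$, the values $g_t$ are independent of $w_t$. By (10), the expected regret is thus at least

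$$\frac{T\delta}{4b}\ge\frac1{8b}\min\Big\{T,\sqrt{\frac{T\log k}b}\Big\}\ge\frac1{20b}\min\{T,\sqrt{T\Lambda_+}\}.\qquad∎$$
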